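\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\G}{\bm{G}}
\newcommand{\uu}{\bm{u}}
\newcommand{\q}{\bm{q}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Reg}_T}

\begin{document}
\title{Bandit Convex Optimization with Separately Delayed Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bandit convex optimization (BCO) over $\mathbb{R}^K$, a deterministic learner with $K+1$ queries per slot tolerates unknown delays, provided that the answers of a slot return together. This paper asks what happens when every answer has its own unknown delay. If each answer is labeled with its query index, and boundedly many are in transit, the best deterministic regret with $K+1$ queries rises from $\Theta(\sqrt{T})$ to $\Theta(T^{2/3})$ for $K\ge2$. One more query, used as a checksum, brings it back to $\OO(\sqrt{T}\log T)$. If the answers are bare numbers with no label, $2K$ queries give linear regret, whereas $2K+5$ give square-root regret under arbitrary delays. With $4K+8$ unlabeled queries the regret is $\OO(\sqrt{T+D})$, where $D$ is the total delay averaged over the query indices. This bound is free of the dimension, and is optimal even among learners that receive time-stamped gradients.
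\end{abstract}

\section{Introduction}

In many online tasks, a learner can evaluate its loss but cannot differentiate it. Multi-point BCO models such tasks by allowing a few evaluations per slot \cite{agarwal2010}. The evaluations are often performed remotely, so that their results come back late and out of order.

Li, Chen, and Giannakis \cite{li2019} studied the case where the delays are \emph{unknown}, meaning that feedback does not say which slot produced it. Their delayed bandit gradient descent (DBGD) queries $K+1$ points in a fixed pattern and takes finite differences. It needs no time stamp, and its regret is $\OO(\sqrt{K(T+D)})$ over $T$ slots with total delay $D$. It does, however, need the $K+1$ values of a slot to arrive as one bundle. When the queries are sent to different devices, there is no reason for this to happen.

How many queries does a deterministic learner need once the values travel separately? Waiting for the slowest value is not a solution, since the learner cannot tell which values belong together. We determine the number exactly when each value names its query and the backlog is bounded, and to within an additive constant when the values name nothing.

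\subsection{Related works}

\textbf{Delayed online learning.} With full gradients, the optimal regret is of order $\sqrt{T+D}$ \cite{weinberger2002,quanrud2015}. The $(K+1)$-point estimator is due to \cite{agarwal2010}. It was combined with unknown delays in \cite{li2019}, and extended to strongly convex losses in \cite{wan2022}. With time stamps, two randomized queries attain the optimal rate $\sqrt{KT}+\sqrt{D}$ \cite{ryabchenko2026}. In these multi-point results, all values of a slot share one delay. The wrapper of \cite{cesa2018} observes only sums of delayed losses, but it is randomized, and assumes an oblivious adversary and a bound on the largest delay. We know of no earlier analysis of separately delayed queries without time stamps.

\textbf{Unlabeled sensing.} A single vector in $\mathbb{R}^n$ is determined by $2n$ generic linear measurements given in unknown order, and this factor of two is needed \cite{unnikrishnan2018}. Dimension-counting proofs and extensions appear in \cite{tsakiris2019}, and the exchange of samples between channels is studied in \cite{koka2024}. Our unlabeled setting pools the measurements of up to $T$ signals, with some measurements missing. What is new here is that about $2n$ measurements per signal suffice however many signals are pooled, and that each missing measurement corrupts only boundedly many signals.

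\textbf{Borrowed tools.} Recovering several integers from one real linear combination is the idea behind real interference alignment \cite{motahari2014}. Assembling a running sum from dyadic blocks is standard in private counting \cite{dwork2010}. The block errors there are independent noise. Ours are adversarial, and require a different update.

\subsection{Contributions}

All results concern deterministic learners, the class to which DBGD belongs.

\textbf{c1)} With labeled feedback and $K+1$ queries, $K\ge2$, the optimal regret is $\Theta(T^{2/3})$ when at most $K^2$ values per label are in transit (Theorem \ref{th.lab}).

\textbf{c2)} With $K+2$ labeled queries, checksum bandit gradient descent (CBGD) has regret $\OO(\sqrt{T}\log T)$ for any fixed bound on the number of values in transit (Theorem \ref{th.cbgd}).

\textbf{c3)} With $M\ge 2K+5$ unlabeled queries, unlabeled bandit gradient descent (UBGD) has regret $\OO\big(\sqrt{T+MD/(M-2K-4)}\big)$ under arbitrary delays (Theorem \ref{th.ubgd}). With $M\le 2K$ the regret is linear (Theorem \ref{th.unlab}).

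\textbf{Notational conventions.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\bm{e}_k$ is the $k$th coordinate vector. The indicator of an event is $\mathbf{1}(\cdot)$, and $*$ denotes convolution on the real line.

\section{Problem statements}

\subsection{BCO with bundled feedback}

In slot $t=1,\dots,T$, the learner picks points $\x_{t,0},\dots,\x_{t,M-1}$ in a compact convex set $\X\subset\mathbb{R}^K$ and plays $\x_t:=\x_{t,0}$. Its regret is
\[
\Reg:=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in\X}\sum_{t=1}^T f_t(\x).
\]
We keep the assumptions made for DBGD in \cite{li2019}.

\begin{assumption}\label{as.1}
Each $f_t$ is convex and $\beta$-smooth, with $\|\nabla f_t\|\le L$ on $\X$.
\end{assumption}
\begin{assumption}\label{as.2}
The set $\X$ has diameter $R$ and contains the ball of radius $\epsilon$ about the origin.
\end{assumption}

For a spacing $\delta\le\epsilon/\sqrt{K}$, let $\X_\delta:=(1-\delta\sqrt{K}/\epsilon)\X$, and let $\Pi$ be the Euclidean projection onto $\X_\delta$. Every point within distance $\delta\sqrt{K}$ of $\X_\delta$ is feasible. DBGD takes a projected step along
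\begin{equation}\label{eq.fd}
\g_t:=\frac1\delta\sum_{k=1}^K\big(f_t(\x_t+\delta\bm{e}_k)-f_t(\x_t)\big)\bm{e}_k
\end{equation}
when the bundle of slot $t$ arrives.

\subsection{BCO with separate delays}

Now let $f_t(\x_{t,k})$ arrive at the end of slot $t+d_{t,k}\le T$. Neither $t$ nor $d_{t,k}$ is revealed, and simultaneous arrivals are unordered. With \emph{labeled} feedback, the learner receives the pair $(k,f_t(\x_{t,k}))$. With \emph{unlabeled} feedback, it receives only the number $f_t(\x_{t,k})$. Values are exact, as in \cite{li2019}.

The \emph{backlog} of index $k$ is $b_{t,k}:=|\{s\le t: s+d_{s,k}>t\}|$. Define
\[
\bar b:=\max_{t,k}b_{t,k},\qquad D:=\frac1M\sum_{t,k}d_{t,k}=\frac1M\sum_{t,k}b_{t,k}.
\]
Then $\bar b$ is at most the largest delay, and $D\le\bar bT$. For bundled feedback, $D$ is the total delay of \cite{li2019}. Parameters may depend on $T$, on the constants in the assumptions, and on an upper bound for $\bar b$ or $D$.

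\textbf{Where does DBGD break?} Take $K=1$. Suppose that label $1$ delivers $\delta,3\delta,5\delta,\dots$ from slot $1$ on, and label $0$ delivers $2\delta,4\delta,\dots$ from slot $2$ on. One explanation is that all slopes equal $+1$, and a single value, $f_1(x_1)=0$, is still in transit. Another is that all slopes equal $-1$, and label $0$ runs one slot late. Both have backlog one. At the spacing $\delta=\OO(1/T)$ used by DBGD, both keep the values bounded over the whole horizon. Thus a single missing value can hide the sign of every gradient.

\section{CBGD for Labeled Feedback}

CBGD adds one query, $\x_t+\delta\bm{\alpha}$, to those of DBGD. Assume $\bar b\ge1$, put $\gamma:=\frac12(8\bar b+1)^{-K}$, and fix $\bm{\alpha}\in[0,1]^K$ such that
\begin{equation}\label{eq.alpha}
\mathrm{dist}(\bm{m}^\top\bm{\alpha},\mathbb{Z})\ge\gamma\quad\text{for all nonzero }\bm{m}\in\{-4\bar b,\dots,4\bar b\}^K .
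\end{equation}
Such a vector exists, because a uniformly random $\bm{\alpha}$ violates each of these fewer than $(8\bar b+1)^K$ conditions with probability $2\gamma$. Let $\bla:=(-\bm{\alpha},1)\in\mathbb{R}^{K+1}$ and $\mathcal{Q}:=\{-2\bar b,\dots,2\bar b\}^{K+1}$. By \eqref{eq.alpha}, the numbers $\bla^\top\q$ for $\q\in\mathcal{Q}$ are at least $\gamma$ apart.

For a window $I$ of consecutive slots, CBGD estimates $\G_I:=\sum_{t\in I}\g_t$ without matching individual values. It divides all values that arrived during $I$ by $L\delta$. For $s\in\mathbb{R}$, let $N_k(s)$ count those with label $k$ that exceed $s$, and set
\[
\bm{n}(s):=\big(N_k(s)-N_0(s)\big)_{k=1}^{K+1}.
\]
Without delays, $L\int n_k(s)\,ds$ would be the $k$th entry of $\G_I$. Delays add an integer-valued error to $\bm{n}$, which the checksum exposes. With $w:=3K\sqrt{|I|/\gamma}$ and $\psi(s):=\max\{1-|s|/w,0\}/w$, define
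\begin{align}
\hat\q(s)&:=\arg\min_{\q\in\mathcal{Q}}\big|\bla^\top\q-(\psi*\bla^\top\bm{n})(s)\big|,\label{eq.round}\\
\hat G_I(k)&:=L\int\big(n_k(s)-\hat q_k(s)\big)\,ds,\qquad k=1,\dots,K,\label{eq.GI}
\end{align}
where ties are broken in a fixed order.

A \emph{dyadic window of level $l$} is a set $\{i2^l+1,\dots,(i+1)2^l\}$. The binary expansion of $t$ splits $\{1,\dots,t\}$ into dyadic windows of decreasing levels $l(I)$. Denoting this family by $\mathcal{D}_t$, the update is
\begin{equation}\label{eq.dyadic}
\bth_{t+1}:=-\sum_{I\in\mathcal{D}_t}\frac{\eta}{2l(I)+2}\,\hat\G_I,\qquad \x_{t+1}:=\Pi[\bth_{t+1}],
\end{equation}
with $\bth_1=\x_1=\bm{0}$. Longer windows get smaller step sizes, which is what absorbs the estimation errors.

\begin{algorithm}[t]
\caption{CBGD}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\x_1=\bm{0}$.
\For{$t=1,\dots,T$}
\State Query $\x_t,\ \x_t+\delta\bm{e}_1,\dots,\x_t+\delta\bm{e}_K,\ \x_t+\delta\bm{\alpha}$, with labels $0,\dots,K+1$.
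\State For each dyadic window $I$ ending at $t$, compute $\hat\G_I$ by \eqref{eq.round}--\eqref{eq.GI}.
\State Obtain $\x_{t+1}$ from \eqref{eq.dyadic}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{UBGD for Unlabeled Feedback}

Without labels, the counts $N_k$ are unavailable. UBGD instead gives each slot its own generic query pattern. Fix points $\bxi_{t,k}\in\mathbb{R}^K$ of norm at most $1/2$, whose $KMT$ coordinates are algebraically independent over $\mathbb{Q}$. Almost every choice has this property, and the adversary may know the points. The queries are
\begin{equation}\label{eq.generic}
\x_{t,k}:=\x_t+\delta(\bxi_{t,k}-\bxi_{t,0}),\qquad k=0,\dots,M-1 .
\end{equation}

An \emph{explanation} at the end of slot $t$ has two parts. The first assigns the values received so far to distinct pairs $(s,k)$ with $s\le t$. The second is a list of affine functions $z_1,\dots,z_t$ with $\|\nabla z_s\|\le L$, such that
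\begin{equation}\label{eq.fit}
|v/\delta-z_s(\bxi_{s,k})|\le\beta\delta/2\quad\text{whenever the value $v$ is assigned to $(s,k)$.}
\end{equation}
UBGD picks an explanation by any fixed rule and sums its gradients. The explanation is recomputed in every slot, so an early mistake does not persist.

\begin{algorithm}[t]
\caption{UBGD}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\x_1=\bm{0}$.
\For{$t=1,\dots,T$}
\State Query the points \eqref{eq.generic}, and store the values that arrive.
\State Find an explanation $z_1,\dots,z_t$ of all stored values.
\State Set $\hat\G_t=\sum_{s\le t}\nabla z_s$ and $\x_{t+1}=\Pi[-\eta\hat\G_t]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Learning from inexact gradient sums}

The vector \eqref{eq.fd} satisfies $\|\g_t\|\le\sqrt{K}L$ and $\|\g_t-\nabla f_t(\x_t)\|\le\beta\delta\sqrt{K}/2$ \cite[Lemma 4]{li2019}. Shrinking the comparator into $\X_\delta$ moves it by at most $R\delta\sqrt{K}/\epsilon$. Convexity therefore gives
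\begin{equation}\label{eq.lin}
\Reg\le\max_{\uu\in\X_\delta}\sum_{t=1}^T\g_t^\top(\x_t-\uu)+\delta\sqrt{K}RT\Big(\frac L\epsilon+\frac\beta2\Big).
\end{equation}
The same bound holds with $\g_t=\nabla f_t(\x_t)$. Its last term is at most $LR$ whenever
\[
\delta\le\delta_0:=\frac{L}{\sqrt{K}\,T\,(L/\epsilon+\beta/2)}.
\]

The next two lemmas bound the first term for arbitrary vectors with $\|\g_t\|\le\Gamma$. The first is a standard stability estimate.

\begin{lemma}\label{lem.lazy}
Let $\x_t=\Pi[-\eta\hat\G_{t-1}]$, where $\|\hat\G_t-\sum_{s\le t}\g_s\|\le E_t$. Then, for all $\uu\in\X_\delta$,
\[
\sum_{t=1}^T\g_t^\top(\x_t-\uu)\le\frac{R^2}{2\eta}+\eta\Gamma\sum_{t=1}^T(\Gamma+E_{t-1}).
\]
\end{lemma}
\begin{proof} See Appendix \ref{ap.lazy}. \end{proof}

With errors of order $\sqrt{T}$, Lemma \ref{lem.lazy} yields only $T^{3/4}$. The update \eqref{eq.dyadic} reduces the cost of such errors to a logarithmic factor.

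\begin{lemma}\label{lem.dyadic}
Suppose that $\|\hat\G_I-\G_I\|\le C\sqrt{|I|}$ for every dyadic window $I\subseteq\{1,\dots,T\}$, where $C\ge\Gamma$. With $\eta=R/(C\sqrt{T})$, the iterates \eqref{eq.dyadic} satisfy, for all $\uu\in\X_\delta$,
\[
\sum_{t=1}^T\g_t^\top(\x_t-\uu)\le2\big(\lceil\log_2T\rceil+1\big)CR\sqrt{T}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{ap.dyadic}. \end{proof}

\subsection{Regret analysis of CBGD}

Put $C:=144K^{5/2}\bar b^2L/\sqrt{\gamma}$ and $\delta_1:=2L\sqrt{\gamma}/(3\beta K^2\sqrt{T})$.

\begin{lemma}\label{lem.check}
If $\delta\le\min\{\delta_0,\delta_1\}$, then \eqref{eq.GI} is well defined and $\|\hat\G_I-\G_I\|\le C\sqrt{|I|}$ for every window $I\subseteq\{1,\dots,T\}$.
\end{lemma}
\begin{proof} See Appendix \ref{ap.check}. \end{proof}

\begin{theorem}\label{th.cbgd}
Under Assumptions \ref{as.1} and \ref{as.2}, CBGD with $\delta=\min\{\delta_0,\delta_1\}$ and $\eta=R/(C\sqrt{T})$ guarantees
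\[
\Reg\le2\big(\lceil\log_2T\rceil+1\big)CR\sqrt{T}+LR .
\]
\end{theorem}
\begin{proof} Combine \eqref{eq.lin} with Lemmas \ref{lem.dyadic} and \ref{lem.check}, taking $\Gamma=\sqrt{K}L$. \end{proof}

\begin{remark}
For fixed $K$ and $\bar b$, the spacing is of order $1/T$, as for DBGD. The constant $C$ is exponential in $K$ because one checksum guards all coordinates. With one checksum per coordinate, that is, $2K+1$ queries, Lemma \ref{lem.check} applies along each axis in dimension one. This gives $C=\OO(\sqrt{K}\,\bar b^{5/2}L)$.
\end{remark}

\subsection{Regret analysis of UBGD}

The key fact is that two explanations of almost the same numbers must agree on almost all gradients.

\begin{lemma}\label{lem.rigid}
Let $M\ge2K+5$ and $\tau\le T$, and let $z_t,z'_t$ be affine functions for $t\le\tau$. Suppose that the multisets $\{z_t(\bxi_{t,k})\}_{t\le\tau,\,k<M}$ and $\{z'_t(\bxi_{t,k})\}_{t\le\tau,\,k<M}$ coincide after $b$ elements are deleted from each. Then
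\[
\big|\{t\le\tau:\nabla z_t\ne\nabla z'_t\}\big|\le\frac{4b}{M-2K-4}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{ap.rigid}. \end{proof}

\begin{theorem}\label{th.ubgd}
Let Assumptions \ref{as.1} and \ref{as.2} hold, let $M\ge2K+5$, and put $Z:=T+4MD/(M-2K-4)$. There is a spacing $\delta>0$, independent of the losses and delays, for which UBGD with $\eta=R/(2L\sqrt{Z})$ guarantees
\[
\Reg\le2LR\sqrt{T+\frac{4MD}{M-2K-4}}+LR .
\]
\end{theorem}
\begin{proof} See Appendix \ref{ap.ubgd}. \end{proof}

For $M=2K+5$ the bound is $\OO(\sqrt{T+KD})$, which is within the guarantee of DBGD for bundles. For $M=4K+8$ it is $2LR\sqrt{T+8D}+LR$. This is optimal up to an absolute constant, since a known constant delay already forces regret of order $LR\sqrt{T+D}$ under full information \cite{weinberger2002,quanrud2015}.

Theorems \ref{th.cbgd} and \ref{th.ubgd} hold for every individual sequence. They therefore remain valid when the losses and delays are chosen after the queries are seen.

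\subsection{Lower bounds}

Here $\X$ is the unit ball and $L=\beta=1$. In addition to Assumption \ref{as.1}, we require $|f_t|\le2$, so that the difficulty does not come from large values. The learner may place its queries anywhere in $\X$, using all past feedback.

\begin{theorem}\label{th.lab}
For each $K\ge2$ there is $c_K>0$ such that the following holds for all large $T$. Every deterministic learner with $K+1$ labeled queries has $\Reg\ge c_KT^{2/3}$ on some sequence of losses and delays with $\bar b\le K^2$. Conversely, for fixed $K$ and $\bar b$, regret $\OO(T^{2/3})$ is attainable with $K+1$ labeled queries.
\end{theorem}
\begin{proof} See Appendix \ref{ap.lab}. \end{proof}

The hard sequences satisfy $\sum_t\max_kd_{t,k}\le K(K+1)T$. If the network held back each slot's values and released them as a bundle with the slowest one, DBGD would have regret $\OO(\sqrt{T})$. The higher regret is thus caused by the lost grouping of the values, not by their lateness.

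The last statement is an online form of the known factor-of-two obstruction in unlabeled sensing \cite{unnikrishnan2018}.

\begin{theorem}\label{th.unlab}
Every deterministic learner with $M\le2K$ unlabeled queries has $\Reg\ge T/\sqrt{3K}$ on some sequence of affine losses with zero delays.
\end{theorem}
\begin{proof} See Appendix \ref{ap.unlab}. \end{proof}

\section{Conclusions}

Separate delays change the number of queries that deterministic BCO needs for regret near $\sqrt{T}$. Bundled feedback needs only $K+1$. Labeled feedback with bounded backlog needs exactly $K+2$ for $K\ge2$. Unlabeled feedback needs between $2K+1$ and $2K+5$, and a constant factor more recovers the full-information rate under arbitrary delays.

Several limitations remain. The exact unlabeled threshold is open. UBGD searches over all assignments, and we give no bound on how small its spacing must be, so Theorem \ref{th.ubgd} concerns information rather than computation. The dependence of Theorem \ref{th.cbgd} on $\bar b$ and $K$ is not claimed to be optimal. Finally, the lower bounds do not cover randomized learners facing an oblivious adversary.

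\clearpage
\appendix
\begin{center}{\large\bf Supplementary Document}\end{center}

\section{Proofs for inexact gradient sums}

\subsection{Proof of Lemma \ref{lem.lazy}}\label{ap.lazy}

The point $\y_t:=\Pi[-\eta\sum_{s\le t}\g_s]$ minimizes $\|\x\|^2/(2\eta)+\sum_{s\le t}\g_s^\top\x$ over $\X_\delta$. By induction on $t$, this minimum is at least $\sum_{s\le t}\g_s^\top\y_s$. Hence $\sum_t\g_t^\top(\y_t-\uu)\le R^2/(2\eta)$. Since $\Pi$ is nonexpansive, $\|\x_t-\y_t\|\le\eta(\Gamma+E_{t-1})$, and the claim follows. \qed

\subsection{Proof of Lemma \ref{lem.dyadic}}\label{ap.dyadic}

Let $h:=\lceil\log_2T\rceil$. Extend the horizon to $2^h$ with $\g_t=\bm{0}$, and set $\hat\G_I=\G_I$ for windows that extend beyond $T$.

The function $\Phi(\bth):=\max_{\x\in\X_\delta}\{\bth^\top\x-\|\x\|^2/2\}$ is convex, and its gradient $\Pi$ is $1$-Lipschitz. Define
\[
B_{\bth}(\y):=\Phi(\bth+\y)-\Phi(\bth)-\Pi[\bth]^\top\y,\qquad P_j(\bth,\G):=\frac j\eta B_{\bth}\Big(-\frac\eta j\G\Big).
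\]
Then $B_{\bth}$ is convex and $B_{\bth}(\y)\le\|\y\|^2/2$. Writing $\frac{\G'}{j+1}=\frac{j}{j+1}\cdot\frac{\G}{j}+\frac{1}{j+1}(\G'-\G)$ gives
\begin{equation}\label{eq.swap}
P_{j+1}(\bth,\G')\le P_j(\bth,\G)+\frac\eta2\|\G'-\G\|^2 .
\end{equation}
Moreover, for $\bth'=\bth-\eta\G/j$, expanding the definitions gives
\begin{equation}\label{eq.add}
P_j(\bth,\G+\G')=P_j(\bth,\G)+P_j(\bth',\G')+\big(\Pi[\bth]-\Pi[\bth']\big)^\top\G' .
\end{equation}

We claim that every dyadic window $I$ of level $l$ with first slot $s$ satisfies
\begin{equation}\label{eq.ind}
\sum_{t\in I}\g_t^\top(\x_s-\x_t)\ge P_{2l+1}(\bth_s,\G_I)-r_l,\qquad r_l:=2^{l-1}\eta(\Gamma^2+lC^2).
\end{equation}
For $l=0$ the left side is zero, and $P_1(\bth_s,\g_s)\le\eta\Gamma^2/2$.

Now let $I$ have level $l+1$, with halves $I_1,I_2$ starting at $s,s'$, and put $j=2l+2$. Since $\mathcal{D}_{s'-1}=\mathcal{D}_{s-1}\cup\{I_1\}$, we have $\bth_{s'}=\bth_s-\eta\hat\G_{I_1}/j$. Therefore
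\begin{align*}
\sum_{t\in I}\g_t^\top(\x_s-\x_t)
&\stackrel{(a)}{\ge}P_{j-1}(\bth_s,\G_{I_1})+P_{j-1}(\bth_{s'},\G_{I_2})+(\x_s-\x_{s'})^\top\G_{I_2}-2r_l\\
&\stackrel{(b)}{\ge}P_j(\bth_s,\hat\G_{I_1}+\G_{I_2})-2^{l-1}\eta C^2-2r_l\\
&\stackrel{(c)}{\ge}P_{j+1}(\bth_s,\G_I)-2^l\eta C^2-2r_l .
\end{align*}
Here (a) is the induction hypothesis. Step (b) applies \eqref{eq.swap} to each half and then \eqref{eq.add}, and (c) applies \eqref{eq.swap} again. Since $r_{l+1}=2r_l+2^l\eta C^2$, the claim follows.

Apply \eqref{eq.ind} to the whole horizon, where $\bth_1=\x_1=\bm{0}$ and $\Phi(\bm{0})=0$. The definition of $\Phi$ gives $P_j(\bm{0},\G)\ge-\G^\top\uu-jR^2/(2\eta)$. Hence
\[
\sum_t\g_t^\top(\x_t-\uu)\le\frac{(2h+1)R^2}{2\eta}+r_h\le(h+1)\Big(\frac{R^2}{\eta}+\eta C^2T\Big)=2(h+1)CR\sqrt{T}.\qquad\qed
\]

\section{Proof for CBGD}

\subsection{Proof of Lemma \ref{lem.check}}\label{ap.check}

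Let $v_{t,k}:=f_t(\x_{t,k})/(L\delta)$. For $k=1,\dots,K+1$, define
\[
\chi_{t,k}(s):=\mathbf{1}(v_{t,k}>s)-\mathbf{1}(v_{t,0}>s),\qquad\text{so that}\qquad\int\chi_{t,k}=v_{t,k}-v_{t,0}.
\]
For each label, the values that arrive during $I$ differ from those generated during $I$ by at most $\bar b$ additions and $\bar b$ removals. Thus
\[
\bm{n}(s)=\sum_{t\in I}\bm{\chi}_t(s)+\q(s),
\]
where $\q$ takes values in $\mathcal{Q}$ and is piecewise constant, with at most $2\bar b(K+2)\le6K\bar b$ jumps. In particular,
\begin{equation}\label{eq.true}
G_I(k)=L\int\big(n_k(s)-q_k(s)\big)\,ds,\qquad k=1,\dots,K.
\end{equation}

We next show that smoothing nearly removes the contribution of each slot to $\bla^\top\bm{n}$. In the expression
\[
\int\bla^\top\bm{\chi}_t=(v_{t,K+1}-v_{t,0})-\sum_{k=1}^K\alpha_k(v_{t,k}-v_{t,0}),
\]
the first-order Taylor terms cancel. The remainder of the first term and that of the sum both lie in $[0,\beta\delta K/(2L)]$. Since $\delta\le\delta_1$, it follows that $|\int\bla^\top\bm{\chi}_t|\le1/w$.

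By the Lipschitz property, $\bla^\top\bm{\chi}_t$ is supported within distance $\sqrt{K}$ of $v_{t,0}$, and $\int|\bla^\top\bm{\chi}_t|\le2K$. The kernel $\psi$ is bounded by $1/w$ and is $w^{-2}$-Lipschitz. Comparing $\psi(s-\cdot)$ with the constant $\psi(s-v_{t,0})$ gives
\[
\Big|\sum_{t\in I}(\psi*\bla^\top\bm{\chi}_t)(s)\Big|\le|I|\,\frac{1+2K^{3/2}}{w^2}\le\frac\gamma3\qquad\text{for all }s.
\]

If $s$ is farther than $w$ from every jump of $\q$, then $(\psi*\bla^\top\q)(s)=\bla^\top\q(s)$. The candidates in \eqref{eq.round} are $\gamma$-separated, so $\hat\q(s)=\q(s)$. The remaining $s$ form a set of measure at most $12K\bar bw$, on which $|\hat q_k-q_k|\le4\bar b$. By \eqref{eq.true}, the integral \eqref{eq.GI} converges, and
\[
\|\hat\G_I-\G_I\|\le\sqrt{K}\cdot48K\bar b^2Lw=C\sqrt{|I|}.\qquad\qed
\]

\section{Proofs for UBGD}

\subsection{Proof of Lemma \ref{lem.rigid}}\label{ap.rigid}

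The idea is that many disagreeing slots would let us describe their query points with too few parameters.

For $v\in\mathbb{R}$, let $\mu(v)$ be its multiplicity in the first multiset minus its multiplicity in the second. Call $v$ \emph{defective} if $\mu(v)\ne0$. There are at most $2b$ defective values. A slot with $z_t=z'_t$ contributes nothing to $\mu$, and a constant function contributes a multiple of $M$.

Discard the slots where $z_t=z'_t$ or where both functions are constant. Let $n$ be the number of remaining slots; it suffices to bound $n$. Each remaining slot is of one of three types:
\begin{enumerate}
\item[(A)] $\nabla z_t$ and $\nabla z'_t$ are linearly independent;
\item[(B)] exactly one of $z_t,z'_t$ is constant;
\item[(C)] $z_t$ is nonconstant and $z'_t=\phi_t\circ z_t$, for an invertible affine map $\phi_t\ne\mathrm{id}$ of $\mathbb{R}$.
\end{enumerate}
Let $n_A,n_B,n_C$ count these types, and put $N:=2n_A+n_B+n_C\ge n$.

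\textbf{A graph on the values.} For each nonconstant function of a slot $t$ of type A or B, and each $k$, place a \emph{pin} at the value of that function at $\bxi_{t,k}$. For each slot $t$ of type C, and each $k$, draw a directed \emph{edge} from $z_t(\bxi_{t,k})$ to $z'_t(\bxi_{t,k})$. The vertices are the distinct values so used. Pins and edges are called \emph{items}, and there are $MN$ of them.

Modulo $M$, $\mu(v)$ is a signed count of the pins and edge ends at $v$, in which each tail counts $+1$. Hence
\begin{equation}\label{eq.def}
\text{a vertex meeting just one pin or edge end, or just two tails, is defective.}
\end{equation}

Let $F$ be the field generated over $\mathbb{Q}$ by the coefficients of the maps $\phi_t$. Within a connected component of the underlying undirected graph, every vertex is obtained from any other by applying maps $\phi_t^{\pm1}$. Call a component \emph{free} if its vertices do not lie in $F$, and let $c$ be the number of free components.

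\textbf{Counting parameters.} Adjoin to $F$ one vertex from each free component. Also adjoin the $(K+1)N$ coefficients of the following $N$ functions: both functions for type A, the nonconstant one for type B, and $z_t$ for type C. The resulting field contains all vertices.

Over this field, each $\bxi_{t,k}$ satisfies two independent linear equations for type A, and one for types B and C. These are $MN$ equations in total. Adjoining a further $KMn-MN$ coordinates therefore produces all $KMn$ coordinates of the points of the remaining slots. Those coordinates are algebraically independent, so
\begin{equation}\label{eq.trdeg}
(M-K-1)N\le\operatorname{trdeg}F+c .
\end{equation}

\textbf{Bounding $\operatorname{trdeg}F$.} Call a slot $t$ of type C \emph{paired} if $\phi_t^{-1}=\phi_s$ for some slot $s$ of type C, possibly $s=t$. Let $p$ be the number of unpaired slots of type C. Group the paired slots by the set $\{\phi_t,\phi_t^{-1}\}$. A group with $\phi_t\ne\phi_t^{-1}$ has at least two slots and needs two coefficients. A group with $\phi_t=\phi_t^{-1}$ has $\phi_t(v)=a-v$ and needs one. Thus
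\begin{equation}\label{eq.F}
\operatorname{trdeg}F\le(n_C-p)+2p\le N+p .
\end{equation}

\textbf{Bounding $c$.} At most $2b$ components contain a defective vertex. Consider a free component with none. It has no loop, because a fixed point of $\phi_t\ne\mathrm{id}$ lies in $F$. By \eqref{eq.def}, it has at least two items.

Suppose that it has exactly two, one being an edge $v\to v'$ of slot $t$. By \eqref{eq.def}, the other must be an edge $v'\to v$, say of slot $s$. Then $\phi_s\circ\phi_t$ fixes $v\notin F$, so it is the identity and $t$ is paired. Consequently, if the component contains an edge of an unpaired slot, it has at least three items.

Spread a unit weight evenly over the items of each free component without defective vertices. Every item receives at most $1/2$, and each of the $Mp$ edges of unpaired slots receives at most $1/3$. Since $M\ge6$,
\begin{equation}\label{eq.c}
c\le2b+\frac{MN}{2}-\frac{Mp}{6}\le2b+\frac{MN}{2}-p .
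\end{equation}
Substituting \eqref{eq.F} and \eqref{eq.c} into \eqref{eq.trdeg} gives $(M-2K-4)N\le4b$. \qed

\subsection{Proof of Theorem \ref{th.ubgd}}\label{ap.ubgd}

We first choose $\delta$. Fix $\tau\le T$ and a partial matching $\pi$ between two copies of $\{(s,k):s\le\tau,\ k<M\}$. Let $A_\pi$ be the linear map that sends the coefficients of $(z_s,z'_s)_{s\le\tau}$ to the differences $z_s(\bxi_{s,k})-z'_{s'}(\bxi_{s',k'})$ along the matched pairs.

There are finitely many such maps. Hence there is $\kappa>0$, depending only on the points $\bxi_{t,k}$, such that every coefficient vector $\bm{a}$ is within $\ell_1$-distance $\kappa\|A_\pi\bm{a}\|_\infty$ of $\ker A_\pi$, for every $\tau$ and $\pi$. Set $\delta:=\min\{\delta_0,L/(\kappa\beta)\}$.

Let $\g_s:=\nabla f_s(\x_s)$. By smoothness, the true assignment and the functions
\[
z'_s(\bxi):=f_s(\x_s)/\delta+\g_s^\top(\bxi-\bxi_{s,0})
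\]
satisfy \eqref{eq.fit}. So an explanation always exists.

Let $(z_s)$ be the explanation chosen at the end of slot $t$, and put $b_t:=\sum_kb_{t,k}$. Each received value matches its chosen position with its true position. This defines a matching $\pi$ that leaves $b_t$ positions unmatched on each side. By \eqref{eq.fit}, all its differences are at most $\beta\delta$ in absolute value. Thus some element of $\ker A_\pi$ is within $\ell_1$-distance $L$ of $(z_s,z'_s)_{s\le t}$.

By Lemma \ref{lem.rigid}, this element has equal gradients in all but $4b_t/(M-2K-4)$ slots. Each exceptional slot contributes at most $2L$ to $\sum_{s\le t}\|\nabla z_s-\g_s\|$, and the other slots contribute at most $L$ in total. Therefore
\[
\Big\|\hat\G_t-\sum_{s\le t}\g_s\Big\|\le L+\frac{8Lb_t}{M-2K-4}.
\]
Since $\sum_tb_t=MD$, Lemma \ref{lem.lazy} with $\Gamma=L$, together with \eqref{eq.lin}, gives
\[
\Reg\le\frac{R^2}{2\eta}+2\eta L^2Z+LR=2LR\sqrt{Z}+LR.\qquad\qed
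\]

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{th.lab}}\label{ap.lab}

We construct random losses and delays in response to the queries. Since the learner is deterministic, each realization is a fixed sequence on which it behaves in the same way. It therefore suffices to bound the expected regret from below.

Let $n:=\lceil T^{1/3}\rceil$. Call a slot \emph{narrow} if some query $\x_{t,k}$ is within distance $1/n$ of a hyperplane containing the other $K$ queries. Otherwise call it \emph{wide}. In a wide slot, the queries form a simplex all of whose heights exceed $1/n$. Narrow slots will be exploited through delays, and wide slots through curvature.

\textbf{Narrow slots.} Fix such an index $k$ and hyperplane. Choose a normal $\bm{w}_t$ of length $1/2$ and a coordinate $i$ with $w_t(i)\ge1/(2\sqrt{K})$. The number $s_t:=\bm{w}_t^\top(\x_{t,j}-\x_{t,k})$ is the same for all $j\ne k$, and $|s_t|\le1/(2n)$.

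Append the slot to the open \emph{chain} of type $(k,i)$, opening one if necessary. A chain closes after its $n$th slot, or at time $T$. Each chain has an independent uniform sign $\sigma$ and an initial level $a_0=0$. If $t$ is its $m$th slot, set
\[
a_m:=a_{m-1}+2s_t,\qquad f_t(\x):=a_{m-1}+s_t+\sigma\bm{w}_t^\top(\x-\x_{t,k}).
\]
Then $|a_m|\le1$ and $|f_t|\le2$. Label $k$ has the value $a_{m-1}+s_t$, which is delivered at once. Each other label has the value $a_{m-1}$ if $\sigma=-1$, and $a_m$ if $\sigma=+1$.

For each of these other labels, deliver nothing in the first slot of the chain, and deliver $a_{m-1}$ in its $m$th slot for $m\ge2$. This is the current value if $\sigma=-1$, and the value from the chain's previous slot if $\sigma=+1$. Either way, one value per label remains in transit, and it is released when the chain closes.

Each label is delayed by at most $K^2$ open chains, so $\bar b\le K^2$. Each open chain has one incomplete slot, so $\sum_t\max_kd_{t,k}\le K(K+1)T$. Nothing delivered before a chain closes depends on its sign, so the sign may be drawn at closing time.

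\textbf{Wide slots.} These have no delay. If $\|\x_t\|\ge1/8$, use $f_t(\x)=\x_t^\top\x/(n\|\x_t\|)$. Otherwise answer $0$ to all queries, and call the slot \emph{silent}. Let $W$ be the number of wide slots. We complete the losses of the silent slots in two ways, which produce the same feedback.

\textbf{First completion.} Take $f_t=0$ in silent slots. All losses are then affine, so
\[
\Reg=\sum_t\nabla f_t^\top\x_t+\Big\|\sum_t\nabla f_t\Big\|.
\]
In the first sum, chains contribute zero in expectation, and wide slots contribute nonnegatively. For a chain $c$, let $\bm{V}_c:=\sum_{t\in c}\bm{w}_t$, and put $\bm{S}:=\sum_c\sigma_c\bm{V}_c$. Then
\begin{equation}\label{eq.first}
\E[\Reg]\ge\E\|\bm{S}\|-\E[W]/n .
\end{equation}

In closing order, the terms of $\bm{S}$ are conditionally symmetric martingale differences of norm at most $n/2$. For large $T$, there are at most $T/n+K(K+1)\le2T/n$ of them. Iterating the inequality
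\[
\E_\sigma\|\y+\sigma\bm{V}\|^4\le\|\y\|^4+6\|\y\|^2\|\bm{V}\|^2+\|\bm{V}\|^4
\]
gives $\E\|\bm{S}\|^4\le3(2T/n)^2(n/2)^4\le(Tn)^2$.

At least $(T-W)/n-K(K+1)$ chains have $n$ slots, and each of those has $\|\bm{V}_c\|\ge n/(2\sqrt{K})$. If $\E[W]\le T/2$ and $T$ is large, it follows that $\E\|\bm{S}\|^2\ge Tn/(16K)$. H\"older's inequality then gives
\begin{equation}\label{eq.S}
\E\|\bm{S}\|\ge\frac{(\E\|\bm{S}\|^2)^{3/2}}{(\E\|\bm{S}\|^4)^{1/2}}\ge c_1T^{2/3},\qquad c_1:=(16K)^{-3/2}.
\end{equation}

\textbf{Second completion.} Draw a comparator $\uu$ uniformly from the unit sphere, independently of the signs. In a silent slot, let $\rho_i$ be the signed distance to the facet opposite $\x_{t,i}$, positive inside the simplex. Let $\bm{\nu}_i:=\nabla\rho_i$ and $h_i:=\rho_i(\x_{t,i})>1/n$.

Since $K\ge2$, there are at least three unit normals, so some pair $i\ne j$ has $\bm{\nu}_i^\top\bm{\nu}_j\ge-1/2$. Their unit bisector has inner product at least $1/2$ with each of them. With a probability $p_K>0$ depending only on $K$, the point $\uu$ is within distance $1/8$ of this bisector. If it is not, take $f_t=0$.

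If it is, then $r_i:=\rho_i(\uu)\ge\bm{\nu}_i^\top(\uu-\x_t)\ge1/4$, because $\rho_i(\x_t)\ge0$ and $\|\x_t\|<1/8$. Likewise $r_j:=\rho_j(\uu)\ge1/4$. With $\omega:=r_j/(r_i+r_j)$, take
\[
f_t:=\frac16\Big[\big(\omega\rho_i-(1-\omega)\rho_j\big)^2-\omega^2h_i\rho_i-(1-\omega)^2h_j\rho_j\Big].
\]
This function is convex and vanishes at all $K+1$ queries. On $\X$, the quantities $|\rho_i|,|\rho_j|,h_i,h_j$ are at most $2$. So $f_t$ is $1$-Lipschitz, $1$-smooth, and bounded by $2$. The squared term vanishes at $\uu$, whence
\[
f_t(\x_t)-f_t(\uu)\ge\frac{1}{6n}\cdot\frac{r_ir_j}{r_i+r_j}\ge\frac1{48n}.
\]
The feedback is independent of $\uu$. Against $\uu$, chains therefore contribute zero expected regret, and each wide slot that is not silent contributes at least $1/(8n)$. Thus
\begin{equation}\label{eq.second}
\E[\Reg]\ge p_K\,\E[W]/(48n).
\end{equation}

\textbf{Conclusion.} If $\E[W]\le c_1T/2$, then \eqref{eq.first} and \eqref{eq.S} give expected regret at least $c_1T^{2/3}/2$. Otherwise \eqref{eq.second} gives at least $p_Kc_1T^{2/3}/192$.

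\textbf{Attainability.} Use the queries of DBGD. Let $\hat G_t(k)$ be the sum of all received values with label $k$, minus the sum of those with label $0$, divided by $\delta$. Since $|f_t|\le2$, Lemma \ref{lem.lazy} applies to \eqref{eq.fd} with $E_t=4\sqrt{K}\,\bar b/\delta$. Together with \eqref{eq.lin}, it gives $\Reg=\OO(1/\eta+\eta T/\delta+\delta T)$. Take $\delta=T^{-1/3}/\sqrt{K}$ and $\eta=T^{-2/3}$. \qed

\subsection{Proof of Theorem \ref{th.unlab}}\label{ap.unlab}

Split the queries of slot $t$ into at most $K$ groups of size one or two. The group means lie in a hyperplane, so some affine function $z_t$ with $\|\nabla z_t\|=1$ vanishes at all of them. In particular, $|z_t|\le2$ on $\X$. The values of $z_t$ at the queries form a multiset symmetric about zero, so $z_t$ and $-z_t$ produce the same unlabeled feedback.

The learner's actions thus do not depend on the signs in $f_t=\pm z_t$. For any unit vector $\uu$, the signs can be chosen so that
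\[
\Reg\ge\sum_{t=1}^T|\nabla z_t^\top(\x_t-\uu)|.
\]
Average over uniform $\uu$. By symmetry, each term has mean at least $\E|u_1|$. Since $\E[u_1^2]=1/K$ and $\E[u_1^4]\le3/K^2$, H\"older's inequality gives $\E|u_1|\ge1/\sqrt{3K}$. \qed

\end{document}
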